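\documentclass[aps,notitlepage,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\oU}{\mathrm{U}}
\newcommand{\oO}{\mathrm{O}}
\newcommand{\Sp}{\mathrm{Sp}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Hom}{Hom}

\begin{document}

\title{Exact optimal tests of unitary and antiunitary symmetries in quantum dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the task of deciding, from $m$ forward queries, whether a $d$-dimensional unitary commutes with a known group of unitary and antiunitary operators or is Haar random. The least type-II error is known to be an optimum over all irreducible representations of the commutant. For every symmetry group, every $d$ and every $m$, we identify an optimal representation up to the choice of one integer per symmetry block, and we obtain an exact formula that contains no branching multiplicities. For real unitaries (T-symmetry), the error at type-I tolerance $\epsilon$ is $(1-\epsilon)/\binom{\lfloor m/2\rfloor+\kappa}{\kappa}$ with $\kappa=d(d+1)/2-1$, which extends the known qubit solution to all dimensions. The same formula with $\kappa=d(d-1)/2-1$ holds for symplectic unitaries. For real, symplectic and diagonal unitaries we give explicit optimal probes that need no reference system. On qubit registers, these three tests can be implemented to accuracy $\xi$ with a number of gates polynomial in $m$, $\log d$ and $\log(1/\xi)$.
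\end{abstract}

\maketitle

\textbf{Introduction.---}
A symmetry of a quantum system is represented by an operator that is either unitary or antiunitary~\cite{Wigner}. Parity, rotations and the phases generated by a conserved charge are of the first kind, while complex conjugation is of the second. The evolutions that commute with a group of such operators have a block structure, classified by Dyson~\cite{Dyson}. Recognizing this structure from a few uses of an unknown evolution is a basic certification problem~\cite{LaBorde}, and one in which quantum memory can give an exponential advantage~\cite{Aharonov,Huang}.

Chen, Zhu, He, Liu and Wang~\cite{Chen} cast the problem as hypothesis testing against a Haar-random unitary. They bounded the optimal type-II error from above by an ancilla-free test built on a common eigenstate of the symmetric evolutions, and from below by a max-relative entropy. For a qubit, they found the optimum for real unitaries (T-symmetry) up to six queries and for diagonal unitaries (Z-symmetry) up to five.

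Hayashi, Chen, Zhu and Wang~\cite{Hayashi} then proved that, for any closed subgroup, a parallel protocol with a reference system attains the lower bound. Their formula is an optimization, over all irreducible representations of the subgroup, of a sum of branching multiplicities. They solved it for identity, T-symmetry and Z-symmetry testing on a qubit, observed that the last two tests need no reference, and left its evaluation in arbitrary dimension open. Recently Cao, Chen, Zhu and Wang~\cite{Cao} found the optimizers for the diagonal group in every dimension and for the qutrit Clifford group. For the orthogonal group they showed that some real, ancilla-assisted protocol is optimal. To our knowledge, the optimization has not been solved for T-symmetry with $d\ge3$, or for general symmetry groups.

In this paper, we treat every group of unitary and antiunitary symmetries, in every dimension and at every finite number of queries. We show that the optimum lies in an explicit family of representations indexed by one integer per block. For T-symmetry and its symplectic counterpart, the answer reduces to a single binomial coefficient. We also construct optimal common eigenstates, together with efficient circuits that prepare them. They show that the two bounds of Ref.~\cite{Chen} coincide in every dimension, for T-symmetry at all even $m$ and for Z-symmetry at all $m$.

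\textbf{Hypothesis testing of a symmetry group.---}
Let $d\ge2$, let $\Gamma$ be a known group of unitary and antiunitary operators on $\CC^d$, and put
\begin{equation}
K=\{U\in\oU(d):Ug=gU\text{ for all }g\in\Gamma\}.
\end{equation}
A unitary $U$ is drawn once, either from the Haar measure $\mu_0$ of $K$ or from the Haar measure $\mu_1$ of $\oU(d)$. A strategy uses the channel of $U$ a total of $m$ times and accepts with probability $p(U)$. It may be parallel, adaptive or of indefinite causal order, and it may use any ancilla. Inverse and controlled queries are not supplied. The optimal type-II error at type-I tolerance $\epsilon\in[0,1]$ is
\begin{equation}
\beta^{(m)}_\epsilon=\min\{\EE_{\mu_1}p(U):\EE_{\mu_0}p(U)\ge1-\epsilon\}.
\end{equation}

As in Ref.~\cite{Chen}, T-symmetry means $U=U^*$, so that $K=\oO(d)$, and Z-symmetry means that $U$ is diagonal. An antiunitary of square $-I$ gives $K=\Sp(d)=\{U:U\omega U^T=\omega\}$, where $d$ is even and $\omega$ is a direct sum of copies of $i\sigma_y$.

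In general, there is an orthonormal basis in which
\begin{equation}\label{eq:blocks}
\CC^d=\bigoplus_b W_b\otimes\CC^{r_b},\qquad K=\prod_bK_b,
\end{equation}
where $K_b$ acts on $W_b$ in one of the four ways listed in Table~\ref{tab:types}~\cite{Dyson}. If $\Gamma$ contains only unitary operators, every block has type $\mathsf U$. Otherwise each block has type $\mathsf R$, $\mathsf C$ or $\mathsf H$.

\begin{table}[b]
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}
\hline
Type & $K_b$ & $W_b$ & Allowed $j$ & $\eta_j$\\ \hline
$\mathsf U$ & $\oU(n)$ & $\CC^n$ & $j\ge0$ & balanced\\ \hline
$\mathsf R$ & $\oO(n)$ & $\CC^n$ & $0\le j\le n$ & $\Lambda^j\CC^n$\\ \hline
$\mathsf C$ & $\oU(n)$ & $\CC^n\oplus(\CC^n)^*$ & $0\le j\le n$ & $\Lambda^j\CC^n$\\ \hline
$\mathsf H$ & $\Sp(2n)$ & $\CC^{2n}$ & $j=0,1$ & $\Lambda^j\CC^{2n}$\\ \hline
\end{tabular}
\caption{The four types of block, and the representations $\eta_j$ among which an optimal one is found. ``Balanced'' denotes the Young diagram with $j$ boxes whose $n$ row lengths differ by at most one.}
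\label{tab:types}
\end{table}

\textbf{Main results.---}
Write $D_N(\lambda)$ for the dimension of the irreducible representation of $\oU(N)$ with Young diagram $\lambda$. It is the explicit product in Eq.~\eqref{eq:weyl}. Let $P(n,j)$ be the set of partitions with at most $n$ parts, exactly $j$ of which are odd. Floors and ceilings of a partition are taken part by part, and
\[
\lambda^\sharp=(\lceil\lambda_1/2\rceil,\lfloor\lambda_1/2\rfloor,\dots,\lceil\lambda_n/2\rceil,\lfloor\lambda_n/2\rfloor).
\]
For a block with size parameter $n$ and multiplicity $r$, put $N=rd$ and $c_i=\lfloor i/n\rfloor-(i\bmod n)$. To each allowed $j$ we attach a power series $F_j(t)$, according to the type of the block:
\begin{align}
\mathsf U:&\quad t^j\prod_{i=0}^{j-1}\frac{N+c_i}{n+c_i},\label{eq:FU}\\
\mathsf R:&\quad \binom nj^{-1}\!\sum_{\lambda\in P(n,j)}\!D_N(\lambda)\,t^{|\lambda|},\\
\mathsf C:&\quad \binom nj^{-1}\!\sum_{\lambda\in P(n,j)}\!D_N(\lceil\tfrac\lambda2\rceil)D_N(\lfloor\tfrac\lambda2\rfloor)\,t^{|\lambda|},\\
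\mathsf H:&\quad (2n)^{-j}\!\sum_{\lambda\in P(n,j)}\!D_N(\lambda^\sharp)\,t^{|\lambda|}.
\end{align}
We write $F_{b,j}$ for the series of block $b$, and $[t^m]$ for the coefficient of $t^m$.

\begin{theorem}\label{thm:main}
For every symmetry group $\Gamma$ on $\CC^d$, every $m\ge1$ and every $\epsilon\in[0,1]$,
\begin{equation}\label{eq:main}
\beta^{(m)}_\epsilon=\frac{1-\epsilon}{\max_{(j_b)}\,[t^m]\prod_bF_{b,j_b}(t)},
\end{equation}
where the maximum is over allowed indices with $\sum_bj_b\le m$. The value is attained by a parallel protocol whose probe lies in a copy of the representation $\bigotimes_b\eta_{j_b}$. If $\Gamma$ consists of commuting unitaries, this protocol needs no reference system.
\end{theorem}

The main work is to rule out every other representation, although its branching multiplicities have no simple formula. We bound these multiplicities by restricting to a block-diagonal subgroup of $K_b$, a classical device for symmetric pairs~\cite{PRV,Kostant,Camporesi}. We then compare Weyl dimensions and average over permutations of the diagonal blocks. This shows that any representation is dominated by a fixed mixture of the $\eta_j$ in all degrees at once, which allows the blocks to be combined. The proofs are in the appendix.

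Two examples follow directly from Eq.~\eqref{eq:FU}. Testing whether $U$ acts trivially on the second factor of $\CC^n\otimes\CC^r$ involves one block, and
\begin{equation}
\beta_0^{(m)}=\prod_{i=0}^{m-1}\frac{n+c_i}{nr^2+c_i}.
\end{equation}
For a parity operator with two eigenspaces of dimension $d/2$ and $m\le d/2$, the factors $(d-i)/(d/2-i)$ increase with $i$. It is then best to spend all queries on one eigenspace, and $\beta_0^{(m)}=\binom{d/2}{m}/\binom dm$.

For a single antiunitary of square $\pm I$, the remaining maximum can be evaluated at every $m$.

\begin{theorem}\label{thm:T}
Let $\kappa=d(d+1)/2-1$ if $K=\oO(d)$, and $\kappa=d(d-1)/2-1$ if $K=\Sp(d)$. For every $m\ge1$,
\begin{equation}\label{eq:T}
\beta^{(m)}_\epsilon=(1-\epsilon)\binom{\lfloor m/2\rfloor+\kappa}{\kappa}^{-1}.
\end{equation}
\end{theorem}

For T-symmetry of one qubit, Eq.~\eqref{eq:T} recovers the errors $1/3$, $1/6$, $1/10$ of Ref.~\cite{Chen} at $m=2,4,6$, and the formula of Ref.~\cite{Hayashi} at all $m$. For two qubits these errors become $1/10$, $1/55$, $1/220$. In every dimension, $2k+1$ queries do no better than $2k$.

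\textbf{Explicit protocols.---}
The common-eigenstate test of Ref.~\cite{Chen} prepares a state $\ket\psi$, applies $U$ to each of its qudits, and accepts if the state is found to be $\ket\psi$ again. We call it the \emph{return test} of $\ket\psi$. To choose the state, we use the Jucys--Murphy operators
\begin{equation}
J_s=\sum_{i<s}\mathrm{SWAP}_{i,s}.
\end{equation}
They commute, and each $d+J_s$ is positive definite.

\textit{T-symmetry and symplectic symmetry.} Put $\ket{\Phi_+}=d^{-1/2}\sum_i\ket{ii}$ and $\ket{\Phi_-}=(I\otimes\omega)\ket{\Phi_+}$. With $k=\lfloor m/2\rfloor$, define
\begin{equation}\label{eq:psiT}
\ket{\psi_\pm}\propto\prod_{i=1}^k(d+J_{2i})^{1/2}\,\ket{\Phi_\pm}^{\otimes k}.
\end{equation}
One query is left unused when $m$ is odd.

\textit{Z-symmetry.} With $x_s=(s-1)\bmod d$, define
\begin{equation}\label{eq:psiZ}
\ket{\psi_Z}\propto\prod_{s=1}^m(d+J_s)^{1/2}\,\ket{x_1\cdots x_m}.
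\end{equation}
For $d=m=2$ this is $\cos\frac\pi{12}\ket{01}+\sin\frac\pi{12}\ket{10}$, the probe of Ref.~\cite{Chen} up to a swap. The optimality of balanced occupation numbers, and hence the optimal error for Z-symmetry, is due to Ref.~\cite{Cao}. Our contribution in this case is the ancilla-free probe and its circuit.

\begin{theorem}\label{thm:protocol}
The return tests of $\ket{\psi_+}$, $\ket{\psi_-}$ and $\ket{\psi_Z}$ have zero type-I error and attain $\beta_0^{(m)}$ for $\oO(d)$, $\Sp(d)$ and the diagonal group, respectively. If $d$ is a power of two and $0<\xi\le1/2$, each test has an implementation with $m$ queries and $\mathrm{poly}(m,\log d,\log(1/\xi))$ one- and two-qubit gates whose acceptance probability is within $\xi$ of the ideal one for every $U$.
\end{theorem}

The circuits use work qubits, which are restored to their initial state, up to the stated accuracy, before the queries are made.

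\textbf{Error tolerance and query complexity.---}
The tolerance enters only through the factor $1-\epsilon$, as found in Refs.~\cite{Chen,Hayashi}. An optimal test therefore stays optimal if it is made to reject outright with probability $\epsilon$. At $\epsilon=0$, Theorem~\ref{thm:T} determines how the number of queries depends jointly on the dimension and the target error.

\begin{corollary}\label{cor:queries}
Let $K=\oO(d)$, or $K=\Sp(d)$ with $d\ge4$. Let $0<\delta\le1/2$ and $L=\ln(1/\delta)$. The least $m$ with $\beta_0^{(m)}\le\delta$ is
\begin{equation}
m=\begin{cases}
\Theta\big(1+L/\ln(e\kappa/L)\big),&L\le\kappa,\\[2pt]
\Theta\big(\kappa\,\delta^{-1/\kappa}\big),&L\ge\kappa,
\end{cases}
\end{equation}
with constants independent of $d$ and $\delta$.
\end{corollary}

\textbf{Concluding remarks.---}
We have obtained an exact finite-query formula for testing any known group of unitary and antiunitary symmetries against Haar-random dynamics. For T-symmetry and Z-symmetry, the common-eigenstate test is optimal in every dimension, and it is efficient on qubit registers.

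The maximum in Eq.~\eqref{eq:main} is not always attained at the smallest available index. For one block of type $\mathsf R$ with $n=3$ and large $N$, the coefficients of $t^5$ in $F_1$ and $F_3$ are asymptotic to $5N^5/5!$ and $6N^5/5!$. We do not have a general rule for the best indices, or efficient circuits for arbitrary $\Gamma$. Our results also do not cover the dynamical time-reversal condition $U=U^T$ studied in Ref.~\cite{Liu}, which does not define a subgroup.

\onecolumngrid
\bigskip
\begin{center}
\textbf{\large Appendix}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{secnumdepth}{3}

Section~\ref{sec:prelim} reduces the problem to a comparison of power series. Section~\ref{sec:upper} constructs the protocols, Section~\ref{sec:lower} proves the converse, and Section~\ref{sec:match} combines them.

\section{Preliminaries and setup}\label{sec:prelim}

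\subsection{Facts from representation theory}

Let $V^n_\lambda$ be the irreducible representation of $\oU(n)$ with diagram $\lambda$. Partitions are padded with zeros as needed. Schur--Weyl duality gives
\[
(\CC^d)^{\otimes m}=\bigoplus_\lambda V_\lambda^d\otimes S_\lambda,
\]
summed over partitions of $m$ with at most $d$ parts. We write $\Pi_\lambda$ for the projector onto a summand, $\pi_\lambda$ for the action on $V^d_\lambda$, $d_\lambda=D_d(\lambda)$ and $f_\lambda=\dim S_\lambda$. The content $c(\square)$ of a box is its column index minus its row index.

We use five standard facts. See Refs.~\cite{GW,Macdonald} for (F1)--(F4) and Ref.~\cite{Jucys} for (F5).

\begin{itemize}
\item[(F1)] For $\lambda$ with at most $N$ parts,
\begin{equation}\label{eq:weyl}
D_N(\lambda)=\prod_{1\le p<q\le N}\frac{\lambda_p-\lambda_q+q-p}{q-p}
=\frac{f_\lambda}{|\lambda|!}\prod_{\square\in\lambda}(N+c(\square)).
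\end{equation}

\item[(F2)] The Cauchy rule is $\Sym^m(\CC^n\otimes\CC^N)=\bigoplus_{|\lambda|=m}V^n_\lambda\otimes V^N_\lambda$. The Pieri rule says that $V_\lambda^n\otimes\Lambda^j\CC^n$ is the sum, with multiplicity one, of the $V^n_{\lambda+a}$ for which $a\in\{0,1\}^n$ has $j$ ones and $\lambda+a$ is a partition.

\item[(F3)] $V^n_\nu$ has a nonzero $\oO(n)$-fixed vector exactly when all parts of $\nu$ are even. $V^{2n}_\nu$ has a nonzero $\Sp(2n)$-fixed vector exactly when $\nu_{2i-1}=\nu_{2i}$ for all $i$. In both cases the fixed space is then a line. The sums of these representations over $|\nu|=2k$ are $\Sym^k(\Sym^2\CC^n)$ and $\Sym^k(\Lambda^2\CC^{2n})$, respectively.

\item[(F4)] The vectors of $(\CC^d)^{\otimes2k}$ fixed by $\oO(d)$ are spanned by the qudit permutations of $\ket{\Phi_+}^{\otimes k}$. The same holds for $\Sp(d)$ with $\ket{\Phi_-}$.

\item[(F5)] The operators $J_s$ on $(\CC^d)^{\otimes m}$ commute. Their eigenvalues are integers of modulus less than $m$ and are at least $1-d$. Moreover,
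\begin{equation}\label{eq:jucys}
\prod_{s=1}^m(d+J_s)=\sum_\lambda\frac{m!\,d_\lambda}{f_\lambda}\,\Pi_\lambda .
\end{equation}
\end{itemize}

\subsection{The block decomposition}

We recall why Eq.~\eqref{eq:blocks} holds. The complex-linear operators that commute with $\Gamma$ form a real $*$-algebra $\mathcal A$, whose unitary group is $K$. If $\Gamma$ contains only unitaries, then $\mathcal A$ is complex and has the form $\bigoplus_bM_{n_b}(\CC)\otimes I_{r_b}$. This is type $\mathsf U$.

Suppose instead that $\Gamma$ contains an antiunitary $T$. Conjugation by $T$ is then an antilinear involutive $*$-automorphism of the complex $*$-algebra $\mathcal A+i\mathcal A$, with fixed set $\mathcal A$. It permutes the simple summands. If it exchanges two of them, they have equal sizes and multiplicities, and the fixed elements are $(A\oplus A^*)\otimes I_r$ in a suitable basis. This is type $\mathsf C$. If it preserves a summand, it acts there as $A\mapsto SA^*S^\dagger$ with $S$ unitary and $S^T=\pm S$. A change of basis makes $S=I$ or $S=\omega$, which gives type $\mathsf R$ or $\mathsf H$.

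\subsection{Reduction to a comparison of power series}

For an irreducible representation $\eta$ of a closed subgroup $K\subseteq\oU(d)$, let $n_{\eta\lambda}$ be its multiplicity in $V_\lambda^d$. Put
\begin{equation}
h_m(\eta)=\frac1{\dim\eta}\sum_{|\lambda|=m}d_\lambda n_{\eta\lambda},\qquad R_m=\max_\eta h_m(\eta).
\end{equation}
The formula in the next lemma is due to Ref.~\cite{Hayashi}. We include a proof because we need the form of the protocol.

\begin{lemma}\label{lem:reduction}
We have $\beta_\epsilon^{(m)}=(1-\epsilon)/R_m$. For any maximizing $\eta$, this value is attained by a parallel protocol whose probe lies in a copy of $\eta$. No reference system is needed if $n_{\eta\lambda}\le f_\lambda$ for all $\lambda$.
\end{lemma}

\begin{proof}
For each $\eta$ and $\lambda$, choose $K$-equivariant isometries $\iota_{\eta\lambda a}:\eta\to V_\lambda^d$, for $1\le a\le n_{\eta\lambda}$, with orthogonal ranges.

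The acceptance probability of any strategy is a positive semidefinite form in the entries of $U^{\otimes m}$. It is therefore a sum of terms $|\varphi(U)|^2$ with $\varphi(U)=\sum_\lambda\tr[A_\lambda\pi_\lambda(U)]$. Schur orthogonality on the two groups gives
\begin{equation}
\EE_{\mu_1}|\varphi|^2=\sum_\lambda\frac{\|A_\lambda\|_2^2}{d_\lambda},\qquad
\EE_{\mu_0}|\varphi|^2=\sum_\eta\frac1{\dim\eta}\Big\|\sum_{\lambda,a}\iota_{\eta\lambda a}^\dagger A_\lambda\iota_{\eta\lambda a}\Big\|_2^2 .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}
\EE_{\mu_0}|\varphi|^2\le\sum_\eta h_m(\eta)\sum_{\lambda,a}\frac{\|\iota_{\eta\lambda a}^\dagger A_\lambda\iota_{\eta\lambda a}\|_2^2}{d_\lambda}\le R_m\,\EE_{\mu_1}|\varphi|^2 .
\end{equation}
The last step holds because the compressions are distinct diagonal blocks of $A_\lambda$. Summing over the terms gives $\beta_\epsilon^{(m)}\ge(1-\epsilon)/R_m$.

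For attainment, fix a maximizing $\eta$ and put $Z=\sum_\lambda d_\lambda n_{\eta\lambda}$. For each $\lambda$, choose orthonormal vectors $\ket{\lambda,a}$ in the tensor product of $S_\lambda$ with a reference system. The reference can be trivial if $n_{\eta\lambda}\le f_\lambda$ for all $\lambda$. The map
\[
Y=\sum_{\lambda,a}\sqrt{d_\lambda/Z}\;\iota_{\eta\lambda a}\otimes\ket{\lambda,a}
\]
is a $K$-equivariant isometry. Prepare $Yv$ for a unit vector $v$, apply $U^{\otimes m}$, and accept on the projector $YY^\dagger$. Every $U\in K$ is accepted with certainty. Under $\mu_1$, Schur orthogonality gives the acceptance probability
\begin{equation}
\EE_{\mu_1}\Big\|\sum_{\lambda,a}\frac{d_\lambda}Z\,\iota_{\eta\lambda a}^\dagger\pi_\lambda(U)\iota_{\eta\lambda a}v\Big\|^2
=\sum_{\lambda,a}\frac{d_\lambda^2}{Z^2}\frac{\dim\eta}{d_\lambda}=\frac1{R_m}.
\end{equation}
Rejecting outright with probability $\epsilon$ completes the proof.
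\end{proof}

By the Cauchy rule, $\sum_\lambda d_\lambda n_{\eta\lambda}$ is the multiplicity of $\eta$ in $\Sym^m(\CC^d\otimes\CC^d)$, where $K$ acts on the first factor only. By Eq.~\eqref{eq:blocks},
\[
\CC^d\otimes\CC^d=\bigoplus_bW_b\otimes\CC^{N_b},\qquad N_b=r_bd\ge\dim W_b .
\]
For an irreducible representation $\eta$ of one factor $K_b$, define
\begin{equation}
H_{b,\eta}(t)=\frac1{\dim\eta}\sum_{m\ge0}t^m\dim\Hom_{K_b}\!\big(\Sym^m(W_b\otimes\CC^{N_b}),\eta\big).
\end{equation}
The irreducible representations of $K$ are the products $\bigotimes_b\eta^{(b)}$, and the symmetric algebra of a direct sum is the tensor product of the symmetric algebras. Hence
\begin{equation}\label{eq:factor}
h_m\Big(\bigotimes_b\eta^{(b)}\Big)=[t^m]\prod_bH_{b,\eta^{(b)}}(t).
\end{equation}
We drop the index $b$ from $H$, $F$, $W$ and $N$ when discussing one block. For power series, $F\preceq H$ means that each coefficient of $F$ is at most the corresponding coefficient of $H$.

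\section{Upper bound and construction of protocols}\label{sec:upper}

\subsection{The representations $\eta_j$}

For types $\mathsf U$, $\mathsf R$ and $\mathsf H$, the Cauchy rule says that $V_\nu^{\dim W}$ occurs $D_N(\nu)$ times in $\Sym(W\otimes\CC^N)$, in degree $|\nu|$. For type $\mathsf C$, let $\oU(n)\times\oU(n)$ act on $W$ by $u\oplus v^*$, so that $K_b$ is the diagonal subgroup. Then $V^n_\nu\otimes(V^n_{\nu'})^*$ occurs $D_N(\nu)D_N(\nu')$ times, in degree $|\nu|+|\nu'|$. In each case these summands exhaust the symmetric algebra.

\begin{proposition}\label{prop:attain}
For each type and each allowed $j$, we have $F_j\preceq H_{\eta_j}$.
\end{proposition}

\begin{proof}
\emph{Type $\mathsf U$.} By (F1),
\begin{equation}\label{eq:HU}
H_{V^n_\nu}(t)=t^{|\nu|}\frac{D_N(\nu)}{D_n(\nu)}=t^{|\nu|}\prod_{\square\in\nu}\frac{N+c(\square)}{n+c(\square)}.
\end{equation}
Read column by column, the balanced diagram with $j$ boxes has contents $c_0,\dots,c_{j-1}$. Its series is therefore $F_j$.

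\emph{Type $\mathsf R$.} Let $\lambda\in P(n,j)$. Adding a box to each odd row gives a partition with even parts. By (F2) and (F3), $V^n_\lambda\otimes\Lambda^j\CC^n$ has a nonzero $\oO(n)$-fixed vector. The representation $\Lambda^j\CC^n$ is irreducible and self-dual under $\oO(n)$, so it occurs in $V^n_\lambda$. Summing over $\lambda$ and dividing by its dimension $\binom nj$ gives the claim.

\emph{Type $\mathsf C$.} Let $\lambda\in P(n,j)$. By (F2), $V^n_{\lceil\lambda/2\rceil}$ occurs in $V^n_{\lfloor\lambda/2\rfloor}\otimes\Lambda^j\CC^n$. Equivalently, $\Lambda^j\CC^n$ occurs in $V^n_{\lceil\lambda/2\rceil}\otimes(V^n_{\lfloor\lambda/2\rfloor})^*$. Sum over $\lambda$ and divide by $\binom nj$.

\emph{Type $\mathsf H$.} If $\lambda$ has at most one odd part, then $\lambda^\sharp$ is a partition. For $j=0$ the claim is (F3). For $j=1$, let $\lambda_i$ be the odd part. Adding a box to row $2i$ of $\lambda^\sharp$ gives a partition whose rows are equal in pairs. By (F2) and (F3), the self-dual representation $\CC^{2n}$ occurs in $V^{2n}_{\lambda^\sharp}$. Sum over $\lambda$ and divide by $2n$.
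\end{proof}

\subsection{The ancilla-free probes}

\begin{proposition}\label{prop:probes}
The return tests of $\ket{\psi_\pm}$ and $\ket{\psi_Z}$ have zero type-I error. Their type-II errors are $1/h_{2k}(\mathbf 1)$ and $1/h_m(\chi)$, respectively. Here $\mathbf 1$ is the trivial representation and $\chi$ is the character by which the diagonal group acts on $\ket{x}=\ket{x_1\cdots x_m}$.
\end{proposition}

\begin{proof}
The $J_s$ commute with tensor powers of $U$. Each probe is therefore a common eigenstate of the relevant group, with character $\eta=\mathbf 1$ or $\eta=\chi$, and the type-I error is zero.

Let $\rho_\lambda$ be the unnormalized marginal of $\Pi_\lambda\ket\psi$ on $V^d_\lambda$. The return amplitude is $\sum_\lambda\tr[\rho_\lambda\pi_\lambda(U)]$, so the type-II error is $\sum_\lambda\tr[\rho_\lambda^2]/d_\lambda$. Let $P_\lambda$ project onto the subspace of $V^d_\lambda$ on which $K$ acts by $\eta$. We will show that
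\begin{equation}\label{eq:target}
\rho_\lambda=d_\lambda P_\lambda/Z
\end{equation}
with $Z$ independent of $\lambda$. Normalization then forces $Z=\sum_\lambda d_\lambda n_{\eta\lambda}$, and the error equals $1/Z$, as claimed.

\emph{The probe $\ket{\psi_Z}$.} The marginal of $\Pi_\lambda\ket x$ on $V^d_\lambda$ does not change when the qudits are permuted. The average of $\ket x\bra x$ over all permutations is proportional to the projector onto the weight space of $\chi$, which is $\bigoplus_\lambda P_\lambda\otimes I_{S_\lambda}$. The marginal is thus $f_\lambda P_\lambda$ times a constant independent of $\lambda$. By Eq.~\eqref{eq:jucys}, the operator in Eq.~\eqref{eq:psiZ} multiplies it by $m!\,d_\lambda/f_\lambda$. This proves Eq.~\eqref{eq:target}.

\emph{The probes $\ket{\psi_\pm}$.} Write $\ket{\phi_k}=\ket{\Phi_\pm}^{\otimes k}$. For each of the $(2k-1)!!$ pairings of $2k$ qudits, take the projector onto the corresponding product of states $\ket{\Phi_\pm}$. It does not depend on the order within each pair. Let $Q_k$ be the sum of these projectors. We first derive the Jucys--Murphy factorization of $Q_k$ that is known from Weingarten calculus~\cite{ZJ}.

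Let $E$ be the isometry that appends $\ket{\Phi_\pm}$ on qudits $2k-1$ and $2k$. Put $\tau_i=\mathrm{SWAP}_{i,2k-1}$ for $i<2k-1$, and $\tau_{2k-1}=I$. Sorting the pairings by the partner of qudit $2k$ gives
\[
Q_k=\sum_{i=1}^{2k-1}\tau_iEQ_{k-1}E^\dagger\tau_i .
\]
The marginals of $\ket{\Phi_\pm}$ are maximally mixed, so $E^\dagger\tau_iE=I/d$ for $i<2k-1$. Hence $Q_k\ket{\phi_k}=(1+J_{2k-1}/d)EQ_{k-1}\ket{\phi_{k-1}}$, and by induction
\begin{equation}\label{eq:Q}
Q_k\ket{\phi_k}=d^{-k}\prod_{i=1}^k(d+J_{2i-1})\ket{\phi_k}.
\end{equation}

If $P_\lambda=0$, then $\rho_\lambda=0$. Otherwise $P_\lambda$ has rank one by (F3), and the fixed vectors in sector $\lambda$ form one copy of $S_\lambda$. The operator $Q_k$ commutes with permutations, and by (F4) its range is the whole fixed space. It therefore acts on this copy as a scalar $q_\lambda>0$. Taking the trace of $\Pi_\lambda Q_k$ gives
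\begin{equation}\label{eq:trace}
q_\lambda f_\lambda=(2k-1)!!\,\bra{\phi_k}\Pi_\lambda\ket{\phi_k}.
\end{equation}
Now apply $\bra{\phi_k}\Pi_\lambda\prod_i(d+J_{2i})$ to Eq.~\eqref{eq:Q}. Using Eqs.~\eqref{eq:jucys} and \eqref{eq:trace} and cancelling $q_\lambda$, we obtain
\begin{equation}
\bra{\phi_k}\Pi_\lambda\prod_{i=1}^k(d+J_{2i})\ket{\phi_k}=\frac{(2k)!}{d^k(2k-1)!!}\,d_\lambda .
\end{equation}
Thus $\tr\rho_\lambda$ is proportional to $d_\lambda$. Since $\rho_\lambda$ is supported on the range of $P_\lambda$, Eq.~\eqref{eq:target} follows.
\end{proof}

\subsection{Circuits for the probes}

\begin{proposition}\label{prop:circuit}
Let $d$ be a power of two, and let $\ket\psi$ be one of $\ket{\psi_\pm}$ and $\ket{\psi_Z}$. There is a circuit $\mathcal V$ of $\mathrm{poly}(m,\log d,\log(1/\xi))$ one- and two-qubit gates with $\|\mathcal V\ket0-\ket\psi\ket0_{\rm work}\|\le\xi/4$.
\end{proposition}

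\begin{proof}
The state is built in at most $m$ steps of the form
\[
\ket\theta\mapsto(d+J_s)^{1/2}E\ket\theta,
\]
followed by normalization. For $\ket{\psi_\pm}$, the index $s$ is even and $E$ appends $\ket{\Phi_\pm}$. For $\ket{\psi_Z}$, the map $E$ appends $\ket{x_s}$. In the two cases we have, respectively,
\begin{equation}
E^\dagger(d+J_s)E=d\pm1+\frac{s-2}d,\qquad
E^\dagger(d+J_s)E=d+\sum_{i<s}\big(\ket{x_s}\bra{x_s}\big)_i .
\end{equation}
The first operator is a scalar. The second has the current state $\ket\theta$ as an eigenvector, because swaps preserve occupation numbers. So the contraction $X=[(d+J_s)/(d+m)]^{1/2}$ satisfies $E^\dagger X^2E\ket\theta=\gamma^2\ket\theta$ for a known $\gamma>0$, and
\[
\gamma^2\ge\frac{d-1}{d+m}\ge\frac1{m+2}.
\]
After scaling $X$ down, we may assume $\gamma=\sin\frac\pi{4l+2}$ for an integer $l=\mathcal O(\sqrt m)$.

We next realize $X$ as a block of a unitary. By (F5), phase estimation with a register of dimension $2^g\in[2m,4m)$ computes the eigenvalue of $J_s$ exactly, given exact controlled evolutions $e^{i\vartheta J_s}$ with $|\vartheta|\le\pi$. Rotate a flag qubit according to this eigenvalue, and undo the phase estimation. The result is a unitary $\mathcal B$ on the flag and the qudits with $\bra0\mathcal B\ket0=X$.

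Put $P_{\rm in}=\ket0\bra0\otimes EE^\dagger$ and $P_{\rm out}=\ket0\bra0\otimes I$. The vector $\ket0\otimes E\ket\theta$ is a right singular vector of $P_{\rm out}\mathcal BP_{\rm in}$ with singular value $\gamma$. Hence $l$ rounds of oblivious amplitude amplification~\cite{OAA} map it exactly to $\ket0\otimes XE\ket\theta/\gamma$. The reflections about $P_{\rm in}$ and $P_{\rm out}$ act only on the flag and the new qudits, so earlier steps are never repeated.

The full circuit uses $\mathcal O(m^{3/2}\log(2m))$ controlled evolutions. Each $J_s$ is a sum of fewer than $m$ swaps. By Ref.~\cite{Taylor}, each evolution can be implemented to error $\xi'$ with $\mathrm{poly}(m,\log d,\log(1/\xi'))$ gates. Taking $\xi'=\xi/\mathrm{poly}(m)$ proves the claim.
\end{proof}

\section{Lower bound}\label{sec:lower}

\begin{proposition}\label{prop:dominate}
For every irreducible representation $\eta$ of a block group $K_b$, there is a finitely supported probability vector $(w_j)$ on the allowed indices such that
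\[
H_\eta\preceq\sum_jw_jF_j .
\]
\end{proposition}

We prove this first for type $\mathsf U$, and then for the other three types together.

\subsection{Blocks of type $\mathsf U$}

The series $H_\eta$ vanishes unless $\eta=V^n_\nu$ for a partition $\nu$, in which case it is given by Eq.~\eqref{eq:HU}. Since $N\ge n$, the factor $(N+c)/(n+c)$ is nonincreasing in $c>-n$.

If $\nu_1-\nu_n\ge2$, remove a box from the last row of length $\nu_1$ and add it to the first row of length $\nu_n$. The result is a partition. The moved box has smaller content, so the product in Eq.~\eqref{eq:HU} does not decrease. Each move lowers $\sum_i\nu_i^2$, so the process ends at the balanced diagram. Therefore $H_\eta\preceq F_{|\nu|}$.

\subsection{A bound on branching multiplicities}

For the remaining types, define groups $M\subseteq K_b\subseteq G$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
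\begin{tabular}{|c|c|c|c|c|c|}
\hline
Type & $G$ & $M$ & Labels $a$ & $G$-module $V$ & Label $a(V)$\\ \hline
$\mathsf R$ & $\oU(n)$ & $\{\pm1\}^n$ & $\{0,1\}^n$ & $V^n_\nu$ & $\nu\bmod2$\\ \hline
$\mathsf C$ & $\oU(n)\times\oU(n)$ & $\oU(1)^n$ & $\mathbb Z^n$ & $V^n_\nu\otimes(V^n_{\nu'})^*$ & $\nu-\nu'$\\ \hline
$\mathsf H$ & $\oU(2n)$ & $\mathrm{SU}(2)^n$ & $\mathbb Z_{\ge0}^n$ & $V^{2n}_\nu$ & $(\nu_{2i-1}-\nu_{2i})_{i\le n}$\\ \hline
\end{tabular}
\end{center}
The group $M$ consists of the diagonal matrices in $K_b$ for types $\mathsf R$ and $\mathsf C$, and of the $2\times2$ block-diagonal ones for type $\mathsf H$. Its irreducible representations $\sigma_a$ are indexed by the labels shown. They are characters for types $\mathsf R$ and $\mathsf C$. For type $\mathsf H$, $\sigma_a$ is the product of the spins $a_i/2$ and has dimension $\prod_i(a_i+1)$.

Let $[\eta:\sigma_a]$ be the multiplicity of $\sigma_a$ in $\eta|_M$. The following bound is classical~\cite{PRV,Kostant}.

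\begin{lemma}\label{lem:top}
For each $V$ in the table, $\dim\Hom_{K_b}(V,\eta)\le[\eta:\sigma_{a(V)}]$.
\end{lemma}

\begin{proof}
Let $\mathfrak g$ and $\mathfrak k$ be the complexified Lie algebras of $G$ and $K_b$. We exhibit a subalgebra $\mathfrak p$ with $\mathfrak g=\mathfrak k+\mathfrak p$, and a $\mathfrak p$-stable subspace $V_0\subseteq V$ on which $M$ acts by $\sigma_{a(V)}$.

For type $\mathsf R$, take the upper triangular matrices and the highest weight line. An antisymmetric matrix can have any strictly lower triangular part, so $\mathfrak g=\mathfrak k+\mathfrak p$.

For type $\mathsf C$, take the pairs consisting of an upper and a lower triangular matrix. Let $V_0$ be the product of the highest weight line of $V^n_\nu$ and the lowest weight line of $(V^n_{\nu'})^*$, which has weight $-\nu'$. Given $(A,A')\in\mathfrak g$, choose $C$ with the strictly lower part of $A$ and the strictly upper part of $A'$. Then $(C,C)\in\mathfrak k$ and $(A,A')-(C,C)\in\mathfrak p$.

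For type $\mathsf H$, take the block upper triangular matrices with $2\times2$ blocks. Let $V_0$ be the module generated from the highest weight line by the block-diagonal matrices. It is annihilated by the strictly block upper triangular matrices, and it equals $\bigotimes_iV^2_{(\nu_{2i-1},\nu_{2i})}$. The equation $A\omega+\omega A^T=0$ that defines $\mathfrak k$ leaves the blocks below the diagonal free, so again $\mathfrak g=\mathfrak k+\mathfrak p$.

In each case, irreducibility and the Poincar\'e--Birkhoff--Witt theorem give
\[
V=\mathcal U(\mathfrak g)V_0=\mathcal U(\mathfrak k)\,\mathcal U(\mathfrak p)V_0=\mathcal U(\mathfrak k)V_0,
\]
where $\mathcal U$ denotes the enveloping algebra. A $K_b$-equivariant map on $V$ is thus determined by its restriction to $V_0$, and that restriction is $M$-equivariant.
\end{proof}

Decompose $\Sym(W\otimes\CC^N)$ into irreducible $G$-modules as in Section~\ref{sec:upper}. For each label $a$, define
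\begin{equation}
B_a(t)=\frac1{\dim\sigma_a}\sum_{V:\,a(V)=a}t^{\deg V},\qquad
w(a)=\frac{[\eta:\sigma_a]\dim\sigma_a}{\dim\eta},
\end{equation}
where the summands $V$ are counted with multiplicity. Lemma~\ref{lem:top} gives
\begin{equation}\label{eq:mixture}
H_\eta\preceq\sum_aw(a)B_a .
\end{equation}
The numbers $w(a)$ form a probability distribution. It is invariant under permutations of the coordinates of $a$, because $K_b$ contains the permutation matrices, or block permutation matrices, that permute the factors of $M$.

\subsection{Comparison of Weyl dimensions}

Write $\bar a\in\{0,1\}^n$ for the reduction of $a$ modulo two, and $e_i$ for the unit vectors.

\begin{lemma}\label{lem:parity}
For types $\mathsf R$, $\mathsf C$ and $\mathsf H$, we have $B_a\preceq B_{\bar a}$.
\end{lemma}

\begin{proof}
For type $\mathsf R$, $a=\bar a$.

For type $\mathsf C$,
\[
B_a=\sum_{\nu-\nu'=a}D_N(\nu)D_N(\nu')\,t^{|\nu|+|\nu'|}.
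\]
Put $\lambda=\nu+\nu'$ and send $(\nu,\nu')$ to $(\lceil\lambda/2\rceil,\lfloor\lambda/2\rfloor)$. For fixed $a$ this map is injective and preserves the degree, and its image has label $\bar a$. It remains to show
\begin{equation}\label{eq:LPP}
D_N(\nu)D_N(\nu')\le D_N(\lceil\lambda/2\rceil)D_N(\lfloor\lambda/2\rfloor).
\end{equation}
This is a consequence of the Schur log-concavity theorem of Ref.~\cite{LPP}, and it also has a direct proof. For $p<q$, the numerators $\nu_p-\nu_q+q-p$ and $\nu'_p-\nu'_q+q-p$ in Eq.~\eqref{eq:weyl} are positive integers whose sum depends only on $\lambda$. The corresponding integers on the right of Eq.~\eqref{eq:LPP} have the same sum and differ by at most one. Their product is therefore at least as large.

For type $\mathsf H$, put $\ell_p=\nu_p-p$ for $p\le N$, and call $\{2i-1,2i\}$ the $i$th \emph{pair}, for $i\le n$. Since $\ell_{2i-1}-\ell_{2i}=a_i+1$, division by $\dim\sigma_a$ cancels exactly those numerators in Eq.~\eqref{eq:weyl} that come from pairs. Thus
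\begin{equation}\label{eq:Delta}
B_a=\sum_{\nu\text{ of label }a}\Delta(\nu)\,t^{|\nu|},\qquad
\Delta(\nu)=C_N\prod_{\substack{p<q\le N\\ \{p,q\}\text{ not a pair}}}(\ell_p-\ell_q),
\end{equation}
where $C_N>0$ depends only on $N$.

If $a_i\ge2$, move one box from row $2i-1$ to row $2i$. This is a size-preserving injection into the partitions of label $a-2e_i$. For each $q$ outside the pair, the distances $|\ell_{2i-1}-\ell_q|$ and $|\ell_{2i}-\ell_q|$ keep their sum and become closer, so $\Delta$ does not decrease. Hence $B_a\preceq B_{a-2e_i}$, and iteration proves the lemma.
\end{proof}

Type $\mathsf H$ requires one more comparison, which removes odd labels two at a time.

\begin{lemma}\label{lem:two}
For type $\mathsf H$, if $a\in\{0,1\}^n$ and $a_i=a_{i'}=1$ with $i<i'$, then $B_a\preceq B_{a-e_i-e_{i'}}$.
\end{lemma}

\begin{proof}
Let $\nu$ have label $a$. A pair whose rows differ by one can be \emph{raised}, by adding a box to its shorter row, or \emph{lowered}, by removing a box from its longer row. Both operations preserve the property of being a partition. Form $\nu^+$ by raising pair $i$ and lowering pair $i'$, and form $\nu^-$ by doing the opposite. Each of the maps $\nu\mapsto\nu^\pm$ is a size-preserving injection into the partitions of label $a-e_i-e_{i'}$. We claim that
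\begin{equation}\label{eq:logconvex}
\Delta(\nu)^2\le\Delta(\nu^+)\Delta(\nu^-).
\end{equation}

The coordinates $\ell$ of pair $i$ have the form $(u+1,u-1)$. Raising changes them to $(u+1,u)$, and lowering changes them to $(u,u-1)$. The same holds for pair $i'$, with a center $v\le u-3$. We compare the factors of Eq.~\eqref{eq:Delta} in groups. Factors that involve neither pair are unchanged.

Take one of the two pairs and an index $q$ outside both. Let $z\ge2$ be the distance from $\ell_q$ to the center of that pair. The two factors between them contribute $z^2-1$ to $\Delta(\nu)$. Their contribution to $\Delta(\nu^+)\Delta(\nu^-)$ is
\[
z(z+1)\cdot z(z-1)=z^2(z^2-1)\ge(z^2-1)^2 .
\]

Finally, put $z=u-v\ge3$. The four factors between the two pairs contribute $z^2(z^2-4)$ to $\Delta(\nu)$. They contribute $z(z+1)^2(z+2)$ to $\Delta(\nu^+)$ and $z(z-1)^2(z-2)$ to $\Delta(\nu^-)$. The product of these two is
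\[
z^2(z^2-4)(z^2-1)^2\ge\big(z^2(z^2-4)\big)^2,
\]
because $(z^2-1)^2-z^2(z^2-4)=2z^2+1>0$. This proves Eq.~\eqref{eq:logconvex}.

It follows that $\Delta(\nu)\le\frac12[\Delta(\nu^+)+\Delta(\nu^-)]$. Summing over the $\nu$ of label $a$ and of a given size, and using the two injections, proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dominate} for types $\mathsf R$, $\mathsf C$ and $\mathsf H$]
Let $\bar B_j$ be the average of $B_a$ over the $\binom nj$ vectors $a\in\{0,1\}^n$ with $j$ ones. Let $w_j$ be the probability under $w$ that $\bar a$ has $j$ ones. Equation~\eqref{eq:mixture}, Lemma~\ref{lem:parity} and the permutation invariance of $w$ give
\begin{equation}
H_\eta\preceq\sum_aw(a)B_{\bar a}=\sum_{j=0}^nw_j\bar B_j .
\end{equation}
For type $\mathsf R$, $\bar B_j=F_j$ by definition. For type $\mathsf C$ the same equality holds, through the bijection $(\nu,\nu')\mapsto\nu+\nu'$ onto $P(n,j)$.

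For type $\mathsf H$ and $j\le1$, the bijection $\lambda\mapsto\lambda^\sharp$ gives $\bar B_j=F_j$, since $\binom nj\dim\sigma_a=(2n)^j$. For $j\ge2$, choose $a$ uniformly among the vectors with $j$ ones, and delete two of its ones uniformly at random. The result is uniform among the vectors with $j-2$ ones. Averaging Lemma~\ref{lem:two} gives $\bar B_j\preceq\bar B_{j-2}$, so $\bar B_j\preceq F_{j\bmod2}$. Collecting the weights $w_j$ by parity finishes the proof.
\end{proof}

\section{Matching of the bounds}\label{sec:match}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R$ be the denominator in Eq.~\eqref{eq:main}. Each $F_j$ is divisible by $t^j$, so indices with $\sum_bj_b>m$ contribute zero and can be omitted. All the series have nonnegative coefficients, so coefficientwise inequalities can be multiplied.

Equation~\eqref{eq:factor} and Proposition~\ref{prop:attain} give $h_m(\bigotimes_b\eta_{j_b})\ge R$ for maximizing indices. For an arbitrary irreducible representation of $K$, Proposition~\ref{prop:dominate} gives
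\begin{equation}
h_m\Big(\bigotimes_b\eta^{(b)}\Big)\le\sum_{(j_b)}\Big(\prod_bw_{b,j_b}\Big)\,[t^m]\prod_bF_{b,j_b}(t)\le R .
\end{equation}
Thus $R_m=R$, and Lemma~\ref{lem:reduction} gives the formula and the protocol.

If $\Gamma$ consists of commuting unitaries, then $K$ contains every unitary that is diagonal in a common eigenbasis of $\Gamma$. Fix a weight of $\eta$ for this torus. The number $n_{\eta\lambda}$ is at most the multiplicity of that weight in $V^d_\lambda$, which counts semistandard tableaux of shape $\lambda$ with prescribed entries. Standardization embeds these tableaux in the standard ones. Hence $n_{\eta\lambda}\le f_\lambda$, and no reference is needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:T}]
For $\oO(d)$ there is one block, of type $\mathsf R$, with $n=N=d$. Each $\lambda\in P(d,j)$ arises in exactly one way by adding $j$ boxes, in distinct rows, to a partition with even parts. By (F2) and (F3),
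\begin{equation}
\bigoplus_{\substack{\lambda\in P(d,j)\\|\lambda|=2k+j}}V^d_\lambda=\Sym^k(\Sym^2\CC^d)\otimes\Lambda^j\CC^d .
\end{equation}
For $\Sp(d)$ there is one block, of type $\mathsf H$, with $2n=N=d$. The same two facts give, for $j=0,1$,
\begin{equation}
\bigoplus_{\substack{\lambda\in P(n,j)\\|\lambda|=2k+j}}V^d_{\lambda^\sharp}=\Sym^k(\Lambda^2\CC^d)\otimes\Lambda^j\CC^d .
\end{equation}
Taking dimensions, we find in both cases
\begin{equation}
F_j(t)=\sum_{k\ge0}\binom{k+\kappa}{\kappa}t^{2k+j}.
\end{equation}
The binomial coefficient is nondecreasing in $k$, so the coefficient of $t^m$ is largest at $j=m\bmod2$. Theorem~\ref{thm:main} now gives Eq.~\eqref{eq:T}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
For $\oO(d)$ and $\Sp(d)$, fact (F3) and Theorem~\ref{thm:T} give $h_{2k}(\mathbf 1)=\binom{k+\kappa}\kappa=R_m$, where $k=\lfloor m/2\rfloor$.

The diagonal group has $d$ blocks of type $\mathsf U$, with $n=1$ and $N=d$. The character with occupation numbers $(j_b)$ summing to $m$ has $h_m=\prod_b\binom{j_b+d-1}{d-1}$. Raising an occupation from $j$ to $j+1$ multiplies its factor by $(j+d)/(j+1)$, which decreases in $j$. The product is therefore largest for balanced occupations, as in Ref.~\cite{Cao}, and $h_m(\chi)=R_m$.

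Proposition~\ref{prop:probes} now shows that all three tests are optimal. To implement one of them, run the circuit $\mathcal V$ of Proposition~\ref{prop:circuit}, make the queries, run $\mathcal V^\dagger$, and accept on the all-zero outcome. For every $U$ the amplitude of this outcome is within $\xi/2$ of the ideal one, so its probability is within $\xi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:queries}]
The least number of queries is $2k$, where $k\ge1$ is the least integer with $\binom{k+\kappa}\kappa\ge e^L$. We use the bounds
\[
(1+k/\kappa)^\kappa\le\binom{k+\kappa}\kappa\le e^\kappa(1+k/\kappa)^\kappa,
\]
and the same bounds with $k$ and $\kappa$ exchanged.

Suppose $L\ge\kappa$. The lower estimate gives $k\le\lceil\kappa e^{L/\kappa}\rceil$, and the upper estimate gives $k+\kappa\ge\kappa e^{L/\kappa-1}$. Also $2^{k+\kappa}\ge e^\kappa$, so $k\ge0.4\kappa$. Together these give $k=\Theta(\kappa e^{L/\kappa})$.

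Suppose $L\le\kappa$, and put $y=\kappa/L$. Since $1+2x\ge e^x$ on $[0,1]$, we have $k\le\lceil2L\rceil$. If $y\ge e$, the increasing function $(1+\kappa/x)^x$ is at least $e^L$ at $x=L/\ln y$, so $k\le\lceil L/\ln y\rceil$. These two estimates give the upper bound.

For the lower bound, $u=L/k$ satisfies $u\le1+\ln(1+yu)$. If $u\ge1$, this implies $u\le\ln(2ey)+\ln u\le\ln(2ey)+u/2$. Hence $u\le2\ln(2ey)$ in all cases, and $k\ge\max\{1,L/(2\ln(2ey))\}$.
\end{proof}

\end{document}
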